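# A Short Proof of Efficiency for Sharp Off-Policy Evaluation in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the worst-case value of a policy when the transition densities of a Markov decision process (MDP) may differ from the observed ones by a bounded factor. Bennett, Kallus, Oprescu, Sun and Wang proposed an orthogonal estimator for this problem. Their main theorem states that its error is of second order in the nuisances, that it is asymptotically normal, and that its variance is the semiparametric efficiency bound. We derive all three claims from one bias identity. At the fitted nuisances, the identity gives the rate and the normal limit. At the $Q$-function of a nearby MDP, it combines with weak duality to determine the influence function of every regular and asymptotically linear estimator. No quantile, risk measure or Bellman fixed point is differentiated.

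## 1 Introduction

Off-policy evaluation (OPE) uses logged transitions to predict how a policy will perform. Such predictions can fail if the dynamics change before deployment or if the logs are confounded. Robust MDPs [7, 12] address this by reporting the lowest value of the policy over a set of plausible kernels. That value is itself estimated from data, so its sampling error must be understood.

Bennett et al. [2] study this question for multiplicative perturbations of the kernel. Their estimator combines a robust $Q$-function, a visitation density ratio and a conditional quantile. The proof of their main result [2, Theorem 5.3] has two separate parts. Their Appendix H analyzes the estimator with two unbiasedness lemmas, two imported margin inequalities, a three-term split of the bias and a four-term split of the variance. Their Appendix I obtains the efficiency bound. It differentiates the kernel, a conditional mean, a conditional value-at-risk (CVaR) and the Bellman equation along point-mass contaminations, and then unrolls the resulting recursion. Differentiability of the robust value function is taken for granted there.

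We observe that the second part can be removed. The $Q$-function of a perturbed MDP can be treated as just another estimate of the true $Q$-function, so the bias analysis already applies to it. This gives a one-sided bound on the perturbed value, and one side is enough.

The paper makes three contributions:

1. We write the score as a minimum of linear functions (Section 3) and compute its bias in a single identity (Section 4).
2. We deduce the whole theorem from that identity (Section 5). Beyond elementary probability and the contraction principle, we use only Le Cam's lemmas.
3. We settle two points left implicit in [2]: consistency of the density ratio follows from the assumed rate in a projected norm (Appendix C.2), and regularity holds when the quantile is unique but can fail otherwise (Section 5.1).

### 1.1 Related Works

**Duality in Sensitivity Analysis and OPE.** The perturbation model extends the marginal sensitivity model of Tan [15]. Its connection with the variational formula for CVaR [14] is due to Dorn, Guo and Kallus [5] for one decision, and to Bruns-Smith and Zhou [3] for sequential decisions. Our Eq. (3) is the sign-matching form of the score in [5, Section 3.1]. Tang et al. [16] showed that the doubly robust score in an ordinary MDP is a Lagrangian whose bias is a product of errors. Lemma 4.2 adds one signed term to their identity. Holding the worst-case weights fixed corresponds to the decoupled indicator in [2], and our bound on the extra term is the sup-norm margin argument of Audibert and Tsybakov [1]. We reprove these facts where we use them.

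**Efficiency and Envelope Arguments.** Kallus and Uehara [9] derived the efficiency bound for non-robust infinite-horizon OPE. Our handling of cross-fitting is the usual one [4]. Influence functions of optimal values have been obtained by duality and envelope arguments for linear programs [8] and for static sensitivity bounds [13]. We combine two classical ideas: a touching lower bound determines the derivative of a value function wherever that derivative exists [10], and the influence function of a regular estimator represents the derivative of its target [11]. Hirano and Porter [6] study the failure of regular estimation at kinks. Our contribution is to get the required lower bound for the robust fixed point directly from the bias identity.

## 2 Preliminaries

The state and action spaces are arbitrary measurable spaces. The reward $r\in[0,1]$, discount $\gamma\in[0,1)$, initial law $d_1$ and target policy $\pi$ are known. Write $x=(s,a)$. We observe $n$ i.i.d. copies of $(x,s')\sim\mathbb P$, where $x\sim\nu$ and $s'\sim P(\cdot\mid x)$. For a function $q(x)$, let $v(s)=q(s,\pi):=\mathbb E_{a\sim\pi(s)}q(s,a)$, and define $v^\star,v_t$ from $q^\star,q_t$ in the same way.

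Fix a sensitivity function $1\le\Lambda(x)\le\bar\Lambda$. (The bound $\bar\Lambda$ is implicit in [2], whose proof absorbs $\Lambda$ into its constants.) A kernel $U$ is *feasible* if its density $u=\mathrm dU/\mathrm dP$ satisfies
$$\Lambda^{-1}\le u\le\Lambda,\qquad \mathbb E[u\mid x]=1 .$$
Let $Q_U$ be the $Q$-function of $\pi$ under $U$. The robust $Q$-function and the estimand, called $Q^-$ and $V^-_{d_1}$ in [2], are
$$q^\star=\inf_{U\text{ feasible}}Q_U,\qquad \theta=(1-\gamma)\,\mathbb E_{d_1}v^\star .$$

**Bellman Operators.** Let $\mathcal T_Uq=r+\gamma\mathbb E_U[v(s')\mid x]$ and $\mathcal Tq=\inf_U\mathcal T_Uq$. Let $U^-$ attain the infimum in $\mathcal Tq^\star$ (it exists by Lemma 3.1), and put
$$\xi=\mathrm dU^-/\mathrm dP,\qquad \mathcal Jf=\gamma\,\mathbb E[\xi f(s',\pi)\mid x]-f .$$
As in [2], $\mathcal J$ is regarded as an operator on $L_2(\nu)$ with adjoint $\mathcal J'$.

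**Visitations and Quantiles.** Let $x_0,x_1,\dots$ be the state-action pairs generated by $d_1$, $\pi$ and $U^-$. Let $w^\star\ge 0$ be the density of $(1-\gamma)\sum_j\gamma^j\,\mathrm{Law}(x_j)$ with respect to $\nu$. With $\tau=1/(1+\Lambda)$, call $\beta(x)$ a *$\tau$-quantile of $v$* if
$$P(v(s')<\beta\mid x)\le\tau\le P(v(s')\le\beta\mid x).$$
The smallest one is measurable in $x$. Fix any measurable $\tau$-quantile $\beta^\star$ of $v^\star$, and set $\zeta=v^\star(s')-\beta^\star(x)$.

**The Orthogonal Estimator.** For nuisances $\eta=(w,q,\beta)$, the score of [2] is the function of $(x,s')$ given by
$$
\begin{aligned}
\psi(\eta)&=(1-\gamma)\mathbb E_{d_1}v+w\,\big(r+\gamma\rho(v,\beta)-q\big),\\
\rho(v,\beta)&=\Lambda^{-1}v(s')+(1-\Lambda^{-1})\big(\beta+\tau^{-1}\min\{v(s')-\beta,0\}\big).
\end{aligned}\tag{1}
$$
Split the data into a fixed number $K$ of folds with sizes $n_k\sim n/K$, and fit $\hat\eta^{[k]}$ without fold $k$. The estimator is
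$$\hat\theta=\sum_{k=1}^K\frac{n_k}{n}\,\mathbb E_k\psi(\hat\eta^{[k]}).$$
Write $\eta^\star=(w^\star,q^\star,\beta^\star)$, $\phi=\psi(\eta^\star)-\theta$ and $\Sigma=\operatorname{Var}\psi(\eta^\star)$.

**Notations.** $\mathbb E_n$ and $\mathbb E_k$ average over the sample and over fold $k$. $\mathbb E$ integrates over $\mathbb P$ with the nuisances held fixed. Inner products and $L_1,L_2$ norms refer to $\mathbb P$. Constants in $\lesssim$ depend only on $\gamma$, $\bar\Lambda$ and Assumption 4.1. Nuisances are measurable and bounded, since an infinite sup-norm error leaves nothing to prove.

Sup-norm errors may also be read as essential suprema. Indeed, $\mathcal J$ preserves $\nu$-null functions, $\xi>0$ and $\mathrm{Law}(x_0)\ll\nu$, so altering nuisances on a $\nu$-null set leaves the score unchanged almost surely.

### 2.1 Background: Regular Estimators

We use the standard submodels of the nonparametric model [17, Example 25.16]: $\mathrm d\mathbb P_t=(1+th)\,\mathrm d\mathbb P$, where $h(x,s')$ is bounded with mean zero and $t\downarrow0$. A subscript $t$ marks objects computed under $\mathbb P_t$.

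An estimator $T_n$ is *asymptotically linear* with influence function $\varphi$ if $T_n-\theta=\mathbb E_n\varphi+o_p(n^{-1/2})$, where $\mathbb E\varphi=0$ and $\mathbb E\varphi^2<\infty$. It is *regular* if $\sqrt n(T_n-\theta_{1/\sqrt n})$ has a limit law under $\mathbb P_{1/\sqrt n}^{\,n}$ that does not depend on $h$. An estimator with both properties is called RAL.

Le Cam's lemmas [17, Examples 6.5 and 6.7, Lemma 25.14] state that $\mathbb P_{1/\sqrt n}^{\,n}$ is contiguous to $\mathbb P^n$, and that under it $\sqrt n\,\mathbb E_n\varphi\xrightarrow{d}\mathcal N(\mathbb E[h\varphi],\mathbb E\varphi^2)$. Comparing with $h=0$, an asymptotically linear estimator is therefore regular exactly when
$$\sqrt n\,(\theta_{1/\sqrt n}-\theta)\to\mathbb E[h\varphi]\quad\text{for every }h.\tag{2}$$

## 3 Identification of the Robust $Q$-Function with Weak Duality

We begin by rewriting the score. Since $(1-\Lambda^{-1})\tau^{-1}=\Lambda-\Lambda^{-1}$,
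$$\rho(v,\beta)=\min_{\Lambda^{-1}\le u\le\Lambda}\big\{\beta+u\,(v(s')-\beta)\big\}.\tag{3}$$
Thus $\beta$ is a Lagrange multiplier for the constraint $\mathbb E[u\mid x]=1$. The known identification results [2, 3, 7] follow directly, for any kernel $P$.

**Lemma 3.1.** *For all bounded $q$ and $\beta$,*
$$r+\gamma\,\mathbb E[\rho(v,\beta)\mid x]\le\mathcal Tq,\quad\text{with equality if $\beta$ is a $\tau$-quantile of $v$.}\tag{4}$$
*A single feasible kernel attains $\mathcal Tq$ at all $x$. Moreover, $\mathcal T$ is a sup-norm $\gamma$-contraction with fixed point $q^\star$.*

The proof is in Appendix A.

## 4 Bias of the Orthogonal Score with a Fixed Adversary

We now replace the minimizer in Eq. (3) by the true worst-case weight $\xi$. The cost of doing so is controlled by the regularity condition of [2, Assumption 4.2].

**Assumption 4.1 (Regularity).** (i) $w^\star$ and all $\hat w^{[k]}$ are bounded in absolute value by a constant $W$. (ii) The marginal CDF of $\zeta$ has a bounded derivative in a neighborhood of $0$.

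**Lemma 4.2 (Bias Identity).** *Let Assumption 4.1 hold. For any $\eta$, put $\delta=\|q-q^\star\|_\infty+\|\beta-\beta^\star\|_\infty$ and $g=\beta+\xi\,(v(s')-\beta)-\rho(v,\beta)$. Then*
$$\mathbb E\psi(\eta)-\theta=\big\langle w-w^\star,\ \mathcal J(q-q^\star)\big\rangle-\gamma\,\mathbb E[wg],\qquad g\ge0,\qquad \mathbb Eg\lesssim\delta^2 .$$

The first term is the doubly robust bias in the ordinary MDP with kernel $U^-$. The second is quadratic because $g$ has size $O(\delta)$ and vanishes outside an event of probability $O(\delta)$. The proof is in Appendix B.

## 5 Theoretical Guarantees from the Bias Identity

We can now state the main result, which is [2, Theorem 5.3].

**Theorem 5.1 (Efficiency of $\hat\theta$).** *Let Assumption 4.1 hold. Suppose that for every $k$ and $p\in\{2,\infty\}$,*
$$\|\mathcal J'(\hat w^{[k]}-w^\star)\|_2\le r^w_{n,2},\qquad\|\hat q^{[k]}-q^\star\|_p\le r^q_{n,p},\qquad\|\hat\beta^{[k]}-\beta^\star\|_\infty\le r^\beta_{n,\infty}.$$

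**(a) Rates.** *We have*
$$|\hat\theta-\theta|=O_p\big(n^{-1/2}+r^w_{n,2}r^q_{n,2}+(r^q_{n,\infty})^2+(r^\beta_{n,\infty})^2\big).$$

**(b) Normality.** *If $r^w_{n,2}\vee r^q_{n,2}=o_p(1)$, $r^w_{n,2}r^q_{n,2}=o_p(n^{-1/2})$ and $r^q_{n,\infty}\vee r^\beta_{n,\infty}=o_p(n^{-1/4})$, then*
$$\sqrt n(\hat\theta-\theta)=\sqrt n\,\mathbb E_n\phi+o_p(1)\xrightarrow{d}\mathcal N(0,\Sigma).$$

**(c) Efficiency.** *Every RAL estimator in the nonparametric model has influence function $\phi$, so $\Sigma$ is the minimum asymptotic variance among such estimators. Under the conditions of (b), $\hat\theta$ is RAL whenever any estimator is.*

The proof is in Appendix C. Parts (a) and (b) apply Lemma 4.2 at $\hat\eta^{[k]}$. Part (c) applies it at $\eta_t=(w^\star,q_t,\beta^\star)$, in the chain
$$\theta_t\ \ge\ \mathbb E_t\psi(\eta_t)\ =\ \mathbb E\psi(\eta_t)+t\,\mathbb E[h\psi(\eta_t)]\ =\ \theta+t\,\mathbb E[h\phi]+O(t^2).\tag{5}$$
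This chain takes the place of the influence function calculation in [2]. Only the $Q$-function moves with $t$, so we need no information about the perturbed quantile, worst-case kernel or visitation distribution.

**Best-case values.** The best-case score has $\max$ in place of $\min$ in Eq. (1). With $H=(1-\gamma)^{-1}$, substitute $(1-r,\,H-q,\,H-\beta)$ for $(r,q,\beta)$. The best-case value and score equal one minus the worst-case value and score of the new problem. Hence Theorem 5.1 also gives the best-case theorem in [2, Appendix B].

### 5.1 Existence of Regular Estimators

A minimum over RAL estimators, here as in [2], presupposes that there is one. Part (c) covers every such case. The next result, proved in Appendix D and not needed for Theorem 5.1, examines this presupposition.

**Proposition 5.2.** *Let Assumption 4.1 hold.*

*(a) If the $\tau$-quantile of $v^\star$ is unique for $\nu$-almost every $x$, then $\theta_t=\theta+t\,\mathbb E[h\phi]+o(t)$ along each submodel of Section 2.1. Thus $\phi$ is the efficient influence function, and $\hat\theta$ is RAL under the conditions of Theorem 5.1(b).*

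*(b) Without uniqueness, there may be no RAL estimator.*

Uniqueness is used tacitly in [2, Appendix I], where Danskin's theorem is applied at a single optimizer. Proposition 5.2(b) shows that the words "whenever any estimator is" cannot be deleted from Theorem 5.1(c).

## 6 Conclusion

The rate, normality and efficiency of the orthogonal estimator for robust OPE all follow from writing its score as a minimum of linear functions. Fixing the minimizer gives the bias exactly. Weak duality then turns the same formula into a lower bound on the value in nearby MDPs, and this bound leaves only one possible influence function.

# Appendices

## A Proof for Identification

*Proof of Lemma 3.1.* For any feasible density $u$, Eq. (3) and $\mathbb E[u\mid x]=1$ give
$$\mathbb E[\rho(v,\beta)\mid x]\le\mathbb E[\beta+u(v(s')-\beta)\mid x]=\mathbb E[u\,v(s')\mid x].$$
Now let $\beta$ be a $\tau$-quantile of $v$. Take $u=\Lambda$ where $v(s')<\beta$, $u=\Lambda^{-1}$ where $v(s')>\beta$, and $u=c(x)$ on ties. As $c$ runs over $[\Lambda^{-1},\Lambda]$, the affine function $c\mapsto\mathbb E[u\mid x]$ takes the value $\tau\Lambda+(1-\tau)\Lambda^{-1}=1$. For the smallest such $c$, the density $u$ is feasible and attains the minimum in Eq. (3). This proves Eq. (4) and attainment.

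As an infimum of $\gamma$-contractions, $\mathcal T$ is a $\gamma$-contraction. Its fixed point $q$ satisfies $q\le\mathcal T_Uq$ for every feasible $U$, with equality for one. Iterating the monotone contraction $\mathcal T_U$ gives $q\le Q_U$, with equality for that $U$. Hence $q=q^\star$. ∎

## B Proof for the Bias Identity

*Proof of Lemma 4.2.* Eq. (3) gives $g\ge0$. At $(q^\star,\beta^\star)$, equality in Eq. (4) says that $g$ has conditional mean zero, so it vanishes almost surely. Thus $\xi=\Lambda$ where $\zeta<0$ and $\xi=\Lambda^{-1}$ where $\zeta>0$.

Consider a general $(q,\beta)$. If $|\zeta|>\delta$, then $v(s')-\beta$ has the sign of $\zeta$, so $\xi$ attains the minimum in Eq. (3) and $g=0$. Otherwise $|v(s')-\beta|\le2\delta$, so $g\le2\bar\Lambda\delta$. Assumption 4.1(ii) gives $\mathbb P(|\zeta|\le\delta)\lesssim\delta$ for small $\delta$, and hence for all $\delta$. Therefore $\mathbb Eg\lesssim\delta^2$.

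Put $f=q-q^\star$. Since $\mathbb E[\xi\mid x]=1$ and $r+\mathcal Jq^\star=0$,
$$\mathbb E[r+\gamma\rho(v,\beta)-q\mid x]=\mathcal Jf-\gamma\,\mathbb E[g\mid x].$$
By the definition of $w^\star$ and telescoping,
$$-\langle w^\star,\mathcal Jf\rangle=(1-\gamma)\sum_{j\ge0}\big(\gamma^j\,\mathbb Ef(x_j)-\gamma^{j+1}\,\mathbb Ef(x_{j+1})\big)=(1-\gamma)\mathbb E_{d_1}v-\theta,$$
where the expectations in the sum are over the trajectory under $U^-$. Substituting both displays into the mean of Eq. (1) proves the identity. ∎

## C Proofs for the Orthogonal Estimator

The residual $r+\gamma\rho(v^\star,\beta^\star)-q^\star$ is bounded, and $\rho$ is Lipschitz by Eq. (3). Hence $\phi$ is bounded, and whenever $|w|\le W$ we have the pointwise bound
$$|\psi(\eta)-\psi(\eta^\star)|\lesssim\|q-q^\star\|_\infty+|\beta-\beta^\star|+|w-w^\star| .\tag{6}$$
Also $\mathbb E\phi=0$ by Lemma 4.2.

### C.1 Proof of Rates

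Fix a fold and write $\hat\eta=\hat\eta^{[k]}$, $D_k=\hat w^{[k]}-w^\star$ and $\delta_n=r^q_{n,\infty}+r^\beta_{n,\infty}$. Then
$$\mathbb E_k\psi(\hat\eta)-\theta=\mathbb E_k\phi+\big(\mathbb E\psi(\hat\eta)-\theta\big)+(\mathbb E_k-\mathbb E)\big(\psi(\hat\eta)-\psi(\eta^\star)\big).$$
By Lemma 4.2 and Cauchy–Schwarz, the second term has absolute value $\lesssim r^w_{n,2}r^q_{n,2}+\delta_n^2$. Given the other folds, the third term is a centered i.i.d. average, which we bound by Chebyshev's inequality and Eq. (6). Averaging over folds yields
$$\hat\theta-\theta=\mathbb E_n\phi+O_p\Big(r^w_{n,2}r^q_{n,2}+\delta_n^2+n^{-1/2}\big(\delta_n+\max_k\|D_k\|_2\big)\Big).\tag{7}$$
Part (a) follows because $\mathbb E_n\phi=O_p(n^{-1/2})$, $\|D_k\|_2\le2W$ and $n^{-1/2}\delta_n\le n^{-1}+\delta_n^2$. ∎

### C.2 Proof of Normality

Take $f=\operatorname{sign}D_k$. Since $|\mathcal Jf+f|\le\gamma$,
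$$(1-\gamma)\|D_k\|_1\le-\langle D_k,\mathcal Jf\rangle=-\langle\mathcal J'D_k,f\rangle\le r^w_{n,2}.$$
Hence $\|D_k\|_2^2\le2W\|D_k\|_1=o_p(1)$. The remainder in Eq. (7) is then $o_p(n^{-1/2})$, and the central limit theorem gives (b). ∎

### C.3 Proof of Efficiency

The kernel of $\mathbb P_t$ satisfies, uniformly in $(x,s')$,
$$\frac{\mathrm dP_t}{\mathrm dP}=\frac{1+th}{1+t\,\mathbb E[h\mid x]}=1+O(t).$$
By Eq. (4), $\mathcal T_tq^\star(x)$ is the maximum of $r+\gamma\mathbb E_t[\rho(v^\star,b)\mid x]$ over $b\in[0,(1-\gamma)^{-1}]$. These integrands are uniformly bounded, so $\|\mathcal T_tq^\star-\mathcal Tq^\star\|_\infty=O(t)$. Contraction gives $\|q_t-q^\star\|_\infty\le\gamma\|q_t-q^\star\|_\infty+O(t)$, that is, $\|q_t-q^\star\|_\infty=O(t)$.

With $\eta_t=(w^\star,q_t,\beta^\star)$, Eq. (5) now follows from three facts:

- Lemma 3.1 for $P_t$ gives $\mathbb E_t[r+\gamma\rho(v_t,\beta^\star)-q_t\mid x]\le0$. Since $w^\star\ge0$, we get $\mathbb E_t\psi(\eta_t)\le\theta_t$.
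- Lemma 4.2 with $w=w^\star$ gives $\mathbb E\psi(\eta_t)=\theta+O(t^2)$.
- Eq. (6) and $\mathbb Eh=0$ give $\mathbb E[h\psi(\eta_t)]=\mathbb E[h\phi]+O(t)$.

Let an RAL estimator have influence function $\varphi$. Eqs. (2) and (5) give $\mathbb E[h\varphi]\ge\mathbb E[h\phi]$ for every bounded mean-zero $h$. Replacing $h$ by $-h$ gives equality. Such $h$ are dense among the mean-zero functions in $L_2(\mathbb P)$, so $\varphi=\phi$ and the asymptotic variance is $\Sigma$.

Under the conditions of (b), this estimator differs from $\hat\theta$ by $o_p(n^{-1/2})$, so $\hat\theta$ is also regular by contiguity. The same proof applies if regularity is required along any larger family of contiguous alternatives. ∎

## D Proofs for the Existence of Regular Estimators

*Proof of Proposition 5.2(a).* Let $\beta_t$ be the smallest $\tau$-quantile of $v_t$ under $P_t$, and put $\bar\eta_t=(w^\star,q_t,\beta_t)$. Equality in Eq. (4), followed by Lemma 4.2 with $g\ge0$, gives
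$$\theta_t=\mathbb E_t\psi(\bar\eta_t)\le\theta+t\,\mathbb E[h\psi(\bar\eta_t)].$$
At any $x$ where the quantile is unique, every $\varepsilon>0$ satisfies
$$P(v^\star(s')\le\beta^\star-\varepsilon\mid x)<\tau<P(v^\star(s')\le\beta^\star+\varepsilon\mid x).$$
Since $v_t\to v^\star$ and $\mathrm dP_t/\mathrm dP\to1$ uniformly, $|\beta_t(x)-\beta^\star(x)|\le2\varepsilon$ for small $t$. Eq. (6) and bounded convergence then give $\mathbb E[h\psi(\bar\eta_t)]\to\mathbb E[h\phi]$. This upper bound matches Eq. (5), and regularity follows from Eq. (2). ∎

*Proof of Proposition 5.2(b).* Take states in $[0,1]$, one action, $r(s)=s$, $\gamma\in(0,1)$ and $\Lambda=2$, so that $\tau=1/3$. Let $d_1=\nu=P(\cdot\mid s)=\mu$. Here $\mu$ has a continuous density on $\mathbb R$ that is positive exactly on $(0,\tfrac13)\cup(\tfrac23,1)$, with mass $\tfrac13$ on the first interval.

The kernel does not depend on $s$, so $v^\star(s)=s+m$ for a constant $m$. The weight $\xi$ equals $2$ on the first interval and $\tfrac12$ on the second, and $w^\star(s)=1-\gamma+\gamma\xi(s)\in[\tfrac12,2]$. Both $m+\tfrac13$ and $m+\tfrac23$ are $\tau$-quantiles of $v^\star$, and Assumption 4.1 holds with either as $\beta^\star$.

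By Theorem 5.1(c), the influence function of an RAL estimator would equal both resulting versions of $\phi$. Since $\rho(v^\star,\beta^\star)=\xi v^\star(s')+(1-\xi)\beta^\star$, these versions differ by $\gamma w^\star(s)(1-\xi(s'))/3$, which is almost surely nonzero. Hence no RAL estimator exists. ∎
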